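\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Vout}{V_\textnormal{out}(\G)}
\newcommand{\Nconn}{N_\textnormal{conn}}
\newcommand{\Niv}{N_\textnormal{(iv)}}
\newcommand{\opt}{\tilde{\ell}^*}
\newcommand{\Break}{\textsc{BreakLeafSCC}}

\begin{document}

\title{A Short Proof of the Lower Bound for Multi-Sender Uniprior Multicast Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
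\maketitle

\begin{abstract}
We study zero-error index coding with several senders, each holding some of the messages. The messages have equal size, and every receiver knows one message of its own and may request any of the others. Ong, Lim, and Ho (ISIT, 2013) bounded the optimal codelength from below by running a graph algorithm and showing that none of its steps increases the optimal codelength. We give a shorter proof of their theorem, valid for every run of the algorithm and for both linear and nonlinear codes. A single cut-and-paste argument gives a lower bound from any vertex set that meets all the connecting sets of the instance. A purely graph-theoretic invariant then shows that the vertices pruned by the algorithm form such a set. On some instances, another choice of the set gives a strictly better bound than every run of the algorithm.
\end{abstract}

\section{Introduction}

In index coding~\cite{birkkol,baryossef}, one broadcast serves many receivers that already know some of the messages. This paper concerns the \emph{multi-sender uniprior multicast} problem of Ong, Lim, and Ho~\cite{olh}. There are $n$ messages $x_1,\dotsc,x_n$ from the alphabet $\Sigma=\{0,\dotsc,q-1\}$, where $q\geq2$. Receiver $r\in\{1,\dotsc,n\}$ knows $x_r$ and requests a set $\mathcal{W}_r$ of other messages. Sender $s\in\{1,\dotsc,S\}$ knows a set $\mathcal{M}_s$ of messages, and every message is known to some sender.

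\begin{definition}[Index Code]
An index code gives each sender $s$ a map $E_s:\Sigma^n\to\Sigma^{\ell_s}$ that depends only on the messages in $\mathcal{M}_s$. For every message vector $\bx$, each receiver $r$ must recover $\mathcal{W}_r$ from $x_r$ and the codeword $E(\bx)=(E_1(\bx),\dotsc,E_S(\bx))$. The codelength is $\tilde{\ell}=\sum_s\ell_s$, and its minimum over all index codes is $\opt$.
\end{definition}

Ong and Ho~\cite{ongho} determined $\opt$ for one sender. For many senders, the main result of~\cite{olh} is a lower bound, restated here as Theorem~\ref{thm:main}, which is computed by an algorithm that repeatedly modifies the instance. The proof in~\cite{olh} follows the optimal codelength through these modifications. This takes separate decodability arguments for predecessors, leaf vertices, message-disconnected components, and degenerated components. The journal version~\cite{ohl} also proceeds by pruning and appending.

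Our proof needs none of these decodability arguments. Codes appear in just one lemma, and only for the original instance. The algorithm is treated as an operation on graphs alone.

The proof is built on \emph{connecting sets}, a notion that is not new. It consists of the connecting trees used for achievability in~\cite{olh}, without their disjointness condition. Connecting sets are also the leaf-free \emph{message-connected 0-cycles} of Kim and No~\cite{kimno}, whose work is the closest to our Lemma~\ref{lem:code}. They show that a \emph{linear} multi-sender code can be shorter than the number of messages exactly when such a 0-cycle exists~\cite[Thm.~4]{kimno}. For linear codes, Lemma~\ref{lem:code} follows from their result by setting some messages to zero. Theorem~\ref{thm:main} concerns all codes, and we prove the lemma directly with two standard ideas. One is the confusability of message vectors~\cite{baryossef,alon}, used for two senders in~\cite{thapa}. The other is the cut-and-paste (rectangle) argument of communication complexity~\cite{kn}. Our contribution is this direct proof, together with the observation that the algorithm must prune a vertex of every connecting set. No earlier result is assumed.

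\section{Graph Representations}

Following~\cite{olh}, we describe an instance by two loopless graphs on $\V=\{1,\dotsc,n\}$.

\begin{definition}
The \emph{information-flow digraph} $\G$ has an arc $(i\to j)$ whenever $x_i\in\mathcal{W}_j$. The undirected \emph{message graph} $\U$ has an edge $(i,j)$ whenever some sender knows both $x_i$ and $x_j$.
\end{definition}

\subsection{Terminology}

A \emph{leaf} is a vertex without outgoing arcs, and $\Vout$ is the number of non-leaf vertices. A \emph{leaf SCC} is a strongly connected component (SCC) with at least two vertices that no arc leaves. We identify an SCC with its vertex set. For a vertex set $\C$, we write $\U[\C]$ for the induced subgraph. An \emph{m-neighbor} of $\C$ is a vertex outside $\C$ that is joined to $\C$ by an edge of $\U$.

A leaf SCC $\C$ is \emph{message connected} if $\U[\C]$ is connected, \emph{message disconnected} if $\C$ meets two components of $\U$, and \emph{semi} otherwise. A semi leaf SCC $\C$ is \emph{degenerated} if there are nonempty sets $\C'\subsetneq\C$ and $\C''$, with $\C''$ disjoint from $\C$, such that
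\begin{itemize}
\item no edge joins $\C'$ to $\C\setminus\C'$;
\item at most one vertex of $\C''$ is not a leaf; and
\item every m-neighbor of $\C'$ lies in $\C''$ or has a directed path to $\C''$.
\end{itemize}

In~\cite{olh}, the messages of leaves, which nobody requests, are deleted at the outset. Our lower-bound proof uses only message vectors that vanish at the leaves, so it applies with or without this convention.

\subsection{Connecting Sets}

\begin{definition}
A nonempty vertex set $\T$ is a \emph{connecting set} of $(\G,\U)$ if
\begin{enumerate}
\item[(a)] $\T$ contains no leaf;
\item[(b)] no arc leaves $\T$; and
\item[(c)] $\U[\T]$ is connected.
\end{enumerate}
\end{definition}

\emph{Every connecting set contains a leaf SCC.} Indeed, from a vertex of $\T$ one can reach an SCC that no arc leaves. It lies in $\T$ by (b), and it is not a single vertex by (a).

\section{Results}

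\subsection{The Lower Bound of Ong, Lim, and Ho}

We first recall Algorithm~1 of~\cite{olh}, in the corrected form given in the extended version. It has four kinds of steps, each acting on a leaf SCC $\C$ of the current pair of graphs.
\begin{enumerate}
\item[(i)] For message-connected $\C$: delete all outgoing arcs of one vertex of $\C$. We say that this vertex is \emph{pruned}.
\item[(ii)] For message-disconnected $\C$: create a new leaf, and add an arc to it from a vertex of $\C$.
\item[(iii)] For degenerated $\C$: add an arc from a vertex of $\C'$ to the non-leaf vertex of $\C''$, or to any vertex of $\C''$ if all of them are leaves.
\item[(iv)] For semi $\C$: add edges within $\C$ until it is message connected.
\end{enumerate}

The procedure \Break{} begins by applying (i) to each message-connected leaf SCC. Then, while some leaf SCC is message disconnected or degenerated, it applies (ii) to each message-disconnected one, and applies (iii) for as long as a degenerated one exists. The algorithm is as follows.

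\smallskip
\noindent\emph{Phase 1.} Call \Break.

\smallskip
\noindent\emph{Phase 2.} Iterate while a leaf SCC exists. If some leaf SCC is message connected, call \Break, but apply (i) only once. Otherwise, apply (iv) to one semi leaf SCC and call \Break.

\smallskip
All unspecified choices are arbitrary. Write $\Nconn$ for the number of message-connected leaf SCCs of the original instance, and $\Niv$ for the number of iterations of phase~2.

\begin{theorem}[{Lower Bound~\cite[Thm.~1]{olh}}]\label{thm:main}
On any multi-sender uniprior multicast instance, every run of the algorithm terminates and satisfies
\begin{equation}\label{eq:main}
\opt\geq\Vout-(\Nconn+\Niv).
\end{equation}
\end{theorem}

The theorem follows from two lemmas. All three statements are proved in Sec.~\ref{sec:proof}.

\begin{lemma}\label{lem:code}
If $\Pset\subseteq\V$ meets every connecting set of $(\G,\U)$, then $\opt\geq\Vout-|\Pset|$.
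\end{lemma}

\begin{lemma}\label{lem:graph}
A completed run of the algorithm prunes a vertex of every connecting set of $(\G,\U)$.
\end{lemma}

\subsection{Achievability and a Special Case}

The coding scheme of~\cite{olh} has a description in the same terms. Let $\tau$ be the least size of a set meeting all connecting sets, and let $\nu$ be the largest number of pairwise disjoint connecting sets.

\begin{corollary}\label{cor:sandwich}
Every multi-sender uniprior multicast instance satisfies
\begin{equation}\label{eq:sandwich}
\Vout-\tau\leq\opt\leq\Vout-\nu.
\end{equation}
If no two senders share a message, then $\tau=\nu=\Nconn$, and the bounds coincide.
\end{corollary}

\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:code}. For the upper bound, take $\nu$ disjoint connecting sets $\T$ and a spanning tree of each $\U[\T]$. For each tree edge $(i,j)$, a sender knowing both messages sends $x_i-x_j \bmod q$. The messages of the other non-leaf vertices are sent uncoded. By (a), the length is $\Vout-\nu$. If receiver $j$ requests $x_i$ and $i$ is in one of the trees, then $j$ is in the same tree by (b), and it finds $x_i$ from $x_j$ along the tree.

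The message-connected leaf SCCs are disjoint connecting sets, so $\Nconn\leq\nu\leq\tau$. If no two senders share a message, then $\U$ is a disjoint union of cliques. Each connecting set is then a clique, so a leaf SCC inside it is message connected. Choosing one vertex from each message-connected leaf SCC gives $\tau\leq\Nconn$.
\end{IEEEproof}

This recovers Theorem~2 and Corollary~2 of~\cite{olh}, the latter without reference to the algorithm.

\subsection{An Example}

Lemma~\ref{lem:code} can be strictly stronger than Theorem~\ref{thm:main}. Let $n=8$, with arcs
\[
1\leftrightarrow2,\quad 3\to1,\quad 4\to1,\quad 5\to2,\quad 6\to2,\quad 7\to8.
\]
Let one sender know only $x_8$, and let six others know the message pairs
\[
(1,3),\ (1,4),\ (2,5),\ (2,6),\ (3,7),\ (5,7).
\]
The only leaf SCC is $\{1,2\}$, and it is semi. It is not degenerated: $\C'=\{1\}$ would force the two non-leaf vertices $3,4$ into $\C''$, and $\C'=\{2\}$ would do the same for $5,6$. Every run therefore has $\Nconn=0$ and $\Niv=1$, and \eqref{eq:main} gives $\opt\geq6$.

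A connecting set would contain $\{1,2\}$, hence $7$ by (c), and hence the leaf $8$ by (b). So there is none, and \eqref{eq:sandwich} gives $\opt=7$. On $k$ disjoint copies of this instance, every run gives $6k$, whereas $\opt=7k$.

\section{Proof of Theorem~\ref{thm:main} (Lower Bound)}\label{sec:proof}

\subsection{Meeting All Connecting Sets Gives a Lower Bound}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
At least $q^{\Vout-|\Pset|}$ message vectors vanish on $\Pset$ and on the leaves. It suffices to show that any index code gives them distinct codewords.

Suppose that two of them, $\bx\neq\by$, have $E(\bx)=E(\by)$. Put $\D=\{i:x_i\neq y_i\}$, and let $\T$ be the vertex set of a component of $\U[\D]$. Let $\bz$ agree with $\by$ on $\T$ and with $\bx$ elsewhere. Then $\bz$ differs from $\bx$ exactly on $\T$, and from $\by$ exactly on $\D\setminus\T$. No edge joins these two sets, so no sender knows a message from both. Hence each $E_s(\bz)$ equals $E_s(\bx)$ or $E_s(\by)$. These two values are the same, so
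\[
E(\bz)=E(\bx).
\]

The set $\T$ satisfies (a) and (c) but misses $\Pset$, so it must violate (b). Take an arc $(i\to j)$ with $i\in\T$ and $j\notin\T$. Under $\bx$ and $\bz$, receiver $j$ has the same codeword and the same side information $x_j=z_j$. Yet it must output different values $x_i\neq z_i$, a contradiction.
\end{IEEEproof}

\subsection{The Pruned Vertices Meet All Connecting Sets}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:graph}]
Suppose that no vertex of a connecting set $\T$ is ever pruned. We show that $\T$ is still a connecting set after each step. The final digraph then contains a leaf SCC, contrary to the stopping rule.

No edge is ever deleted, and no vertex of $\T$ loses an outgoing arc, so (a) and (c) persist. For (b), suppose that a step acting on $\C$ adds an arc $(v\to w)$ with $v\in\T$, and consider the graphs just before this step. Since $v\in\C$, (b) gives $\C\subseteq\T$. By (c), $\C$ is not message disconnected, so the step is (iii). As $\emptyset\neq\C'\subsetneq\T$, (c) shows that $\T$ contains an m-neighbor of $\C'$. By (b), $\T$ then contains a vertex of $\C''$. By (a), this vertex is not a leaf, so it is $w$. Thus the new arc stays inside $\T$.
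\end{IEEEproof}

\subsection{Counting the Steps}

We first check termination. Each of the steps (i)--(iii) changes the outgoing arcs of just one vertex $v$, which lies in a leaf SCC. So leaves stay leaves, and $v$ is one of the $n$ original vertices. After (i) or (ii), $v$ is a leaf or has an arc to a leaf, and it never again lies in a leaf SCC. Hence (i) and (ii) occur at most $n$ times in total. Step (iii) adds a missing arc between existing vertices, so it too occurs only finitely often. Every pass through a loop performs one of these steps, so the run ends.

Let $\Pset$ be the set of pruned vertices. Pruning creates no leaf SCC, because a leaf SCC of the new digraph avoids the pruned vertex and so had the same outgoing arcs before. Phase~1 therefore prunes $\Nconn$ vertices. Each iteration of phase~2 prunes one more. In the first case this is prescribed, and in the second only the selected leaf SCC is message connected. Thus $|\Pset|=\Nconn+\Niv$, and Lemmas~\ref{lem:code} and~\ref{lem:graph} give \eqref{eq:main}. $\hfill\blacksquare$

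\section{Discussions and Future Work}

The two bounds of~\cite{olh} turn out to concern one family of sets. The algorithm finds a set that meets all connecting sets, while the coding scheme finds disjoint ones. By \eqref{eq:sandwich}, pairwise linear coding is optimal whenever $\tau=\nu$. We have not determined $\opt$ when $\tau>\nu$, nor the complexity of computing $\tau$.

\end{document}
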